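# The Oracle Limit Law Without a Minimal Signal: An Exact Criterion and Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** The oracle property of adaptive $L_p$ estimators is obtained by assuming that the nonzero coefficients stay away from zero. We determine when its asymptotic normality part can be achieved, by any estimator, without this assumption. The design is deterministic, the noise is Gaussian with known variance, and at most $k$ of the $l$ coefficients are nonzero, where $k$ is large and $\log l\le k^{1/4}$. We consider designs that have bounded sparse eigenvalues and a polynomially accurate approximate inverse on sparse vectors. For these designs, a linear combination of the coefficients has a uniformly asymptotically normal estimator with prescribed variance if and only if a partial orthogonality condition holds in the Orlicz norm generated by $\exp(x^2-x^{-2})$. The same norm gives the minimax error of every linear combination on each such design, up to a constant factor, and a new estimator attains it. For a realized Gaussian design with well-conditioned covariance, $n^\gamma\le k\le n^{1-\gamma}$ and $n^{1+\gamma}\le l\le\exp(n^{o(1)})$, the error for one coefficient has order $n^{-1/2}+(k/n)\log(e+l/k^2)$, and a uniform root-$n$ normal limit exists exactly when $k\log l=o(\sqrt n)$.

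**Keywords:** Oracle property · Partial orthogonality · Sparse regression · Minimax estimation · Orlicz norm

## 1 Introduction

When covariates far outnumber observations, one hopes to lose nothing by not knowing which of them matter. Fan and Li [1] expressed this hope as the oracle property, which asks that

- the selected set equal the true set with probability tending to one, and
- the estimated coefficients have the normal limit law of least squares on the true set.

Let $y=X\beta+\sigma\epsilon$, where $X\in\mathbb R^{n\times l}$ is deterministic and $\beta$ has at most $k$ nonzero entries. The adaptive Lasso [2,4], the bridge estimator [3] and the adaptive $L_p$ estimator studied by Shi et al. [5] pursue the oracle property through penalties $\sum_j\omega_j|\beta_j|^p$. For $l\gg n$, the papers [3–5] start from marginal regression and use two assumptions. One is partial orthogonality, meaning that relevant and irrelevant covariates are weakly correlated. The other is a lower bound on the nonzero $|\beta_j|$.

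The second assumption cannot be checked, and it conceals a lack of uniformity [6]. Without it, consistent selection is impossible. The limit law, on which confidence intervals depend, may nevertheless survive. We ask exactly how much orthogonality it needs.

Debiased estimators [7–9] give sufficient conditions, typically $k\log l=o(\sqrt n)$. The known lower bounds concern other settings. Those of [11,12] use a random design and exploit an unknown covariance. With known identity covariance, much larger $k$ is possible if probabilities are averaged over $X$ [10]. For a given design, sharp results are available for convex parameter sets [13,14], which excludes sparsity. Under sparsity, sharp rates are known for orthogonal designs [15,16], which excludes $l>n$.

In this paper we answer the question for each design satisfying conditions (C1)–(C3) below, with Gaussian noise of known variance. Theorem 3.3 gives the minimax error of every linear combination, with no logarithmic gap. Theorem 3.4 gives a necessary and sufficient condition for a uniform normal limit, exact in the variance. The norm that appears is not the maximum norm used in debiasing, and the estimator attaining the rate can improve on the usual debiasing bound by a factor $\log l$. We apply the theorems to correlated Gaussian designs, to initial estimators and to partially orthogonal designs.

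Several tools are borrowed. Moment matching, unbiased estimation of trigonometric polynomials and splitting the data by added noise come from nonsmooth functional estimation [18,19]. Thresholds that depend on the loadings appear in [16], and nonlinearities with no linear Hermite term in [21]. The initial estimator is iterative hard thresholding [20]. The new step in the lower bound is to imitate a dense shift of $\beta$ by sparse compound Poisson vectors, on a given design.

## 2 Preliminaries

Throughout, $\epsilon\sim\mathcal N(0,I_n)$ and $\sigma$ is known. Put $A=X/\sqrt n$, with columns $a_j$, and $\theta=\sqrt n\beta/\sigma$. We observe
$$z=y/\sigma=A\theta+\epsilon,\qquad \theta\in\Theta_k=\{\theta\in\mathbb R^l:\|\theta\|_0\le k\},$$
and estimate $\alpha^\top\theta$ for a given $\alpha\in\mathbb R^l$. An error of order one for $\theta$ is a root-$n$ error for $\beta$. Estimators may depend on $A,k,\alpha$ and on independent randomization. Dependence on $n$ is usually suppressed.

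We write $\|\cdot\|$ for the Euclidean norm, $\mathrm{TV}$ for total variation distance and $Z$ for a standard normal variable. For a matrix $B$ with $l$ columns, $\phi_k(B)$ is the maximum of $\|Bx\|^2$ over unit vectors $x\in\Theta_k$.

**Definition 2.1** (*Uniform Limit Law*). Estimators $T_n$ have the uniform limit law $F$ at scale $s_n>0$ if $(T_n-\alpha^\top\theta_n)/s_n\to_d F$ for every sequence $\theta_n\in\Theta_k$. The minimax error $r_k(A,\alpha)$ is the infimum of all $r>0$ for which some estimator $T$ satisfies
$$\sup_{\theta\in\Theta_k}\mathbb P_\theta(|T-\alpha^\top\theta|>r)\le 0.1. \tag{2.1}$$

**Definition 2.2** (*Orthogonality Norm*). Let $\Phi(x)=\exp(x^2-x^{-2})$ for $x>0$, and $\Phi(0)=0$. For $c\in\mathbb R^l$ put
$$N_k(c)=k\,\inf\Big\{b>0:\ \sum_{j=1}^l\Phi(|c_j|/b)\le k^2\Big\}.$$

The function $y\mapsto\Phi(\sqrt y)$ is increasing and convex, since its second derivative is $\Phi(\sqrt y)\,[1+y^{-2}+y^{-2}(1-1/y)^2]$. Hence $\Phi$ is convex and $N_k$ is a norm. Direct calculation gives
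$$\Phi(1/x)=1/\Phi(x),\qquad \Phi(\lambda x)\ge\lambda^4\Phi(x)\ \ (\lambda\ge1),\qquad x^2+x^{-2}\le2+|\log\Phi(x)|. \tag{2.2}$$
The inverse $\Phi^{-1}(y)$ has order $\sqrt{\log y}$ for $y\ge2$, and order $1/\sqrt{\log(1/y)}$ for $y\le1/2$. If $m$ entries of $c$ have modulus at least $t$, then
$$N_k(c)\ge kt\,\Phi^{-1}(m/k^2). \tag{2.3}$$
In particular, $N_k(c)\ge k\|c\|_\infty/\Phi^{-1}(k^2)$.

Let $K$ be the unit ball of the dual norm, so that $N_k(c)=\max_{h\in K}h^\top c$. The minimax theorem gives, for any matrix $A$ and any $v>0$,
$$M_k(A,\alpha):=\min_u\{\|u\|+N_k(\alpha-A^\top u)\}=\max\{\alpha^\top h: h\in K,\ \|Ah\|\le1\}, \tag{2.4}$$
$$\min_{\|u\|\le v}N_k(\alpha-A^\top u)=\max_{h\in K}\{\alpha^\top h-v\|Ah\|\}. \tag{2.5}$$

Finally, let $G=B^\top B$ with $\phi_k(B)\le\phi$. Call a pair $(i,j)$ *strong* if $|G_{ij}|>\phi/\sqrt k$, and *weak* otherwise. Any $k$ entries in a row of $G$ have squares summing to at most $\phi^2$, so each row has fewer than $k$ strong pairs. Using $q_iq_j\le(q_i^2+q_j^2)/2$, we obtain for all real $q_j$
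$$\sum_{(i,j)\text{ strong}}G_{ij}^2\,q_iq_j\le\phi^2\sum_jq_j^2. \tag{2.6}$$

## 3 Methods

Fix constants $\phi\ge1$ and $\eta>0$. We use the following conditions.

- (C1) $2\le k\le l$ and $\log l\le k^{1/4}$.
- (C2) $\phi_k(A)\le\phi$.
- (C3) There are $W\in\mathbb R^{n\times l}$ and $\delta\le k^{-\eta}/\sqrt{\log l}$ such that $\phi_k(W)\le\phi$ and $|x^\top(W^\top A-I)x'|\le\delta\|x\|\|x'\|$ for all $x,x'\in\Theta_{2k}$.

With $W=A$, condition (C3) is a restricted isometry condition. Other choices of $W$ admit correlated covariates, as Sect. 4.1 shows. In this section the constants $c_*,C,k_0>0$ depend only on $\phi$ and $\eta$.

**Theorem 3.3.** *Suppose (C1)–(C3) hold and $k\ge k_0$. Then for every $\alpha\in\mathbb R^l$,*
$$c_*\,M_k(A,\alpha)\le r_k(A,\alpha)\le C\,M_k(A,\alpha).$$
*The lower bound needs only (C1) and (C2).*

**Theorem 3.4.** *Suppose (C1)–(C3) hold and $k\to\infty$.*

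*(i) Estimators with uniform limit law $\mathcal N(0,1)$ at scale $s_n$ exist if and only if there are $u_n\in\mathbb R^n$ with*
$$\|u_n\|\le(1+o(1))s_n,\qquad N_k(\alpha-A^\top u_n)=o(s_n). \tag{3.1}$$

*(ii) If a uniform limit law of any shape exists at scale $s_n$, then (3.1) holds for a constant multiple of $s_n$.*

*The necessity in (i), and (ii), need only (C1) and (C2).*

For $\alpha=e_1$, condition (3.1) asks for a vector $u$ with $a_1^\top u\approx1$ that is nearly orthogonal to all other columns. If $a_1$ has unit length, the choice $u=a_1$ corresponds to marginal regression. Partial orthogonality is therefore necessary, once we allow a free choice of $u$ and measure the correlations by $N_k$.

The upper bounds are attained by Algorithm 1. There $H_k$ keeps the $k$ entries of largest modulus, $w_j$ are the columns of $W$, and the functions $f_x$ are constructed in Lemma 3.6. A minimizing $u$ is found from the convex program (2.4).

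---

**Algorithm 1.** Estimation of $\alpha^\top\theta$.

**input:** $z,A,W,\phi,\eta,k,\alpha$ and a vector $u\in\mathbb R^n$.

1. Draw $\zeta\sim\mathcal N(0,I_n)$. Put $z'=z+\zeta$ and $z''=z-\zeta$.
2. Starting from $\tilde\theta=0$, repeat $\lceil\log_2(1+\|z'\|)\rceil$ times: $\tilde\theta\leftarrow H_k(\tilde\theta+W^\top(z'-A\tilde\theta))$.
3. Draw independent $\zeta'_j\sim\mathcal N(0,2\phi-2\|w_j\|^2)$. Put $V=(\tilde\theta+W^\top(z''-A\tilde\theta)+\zeta')/\sqrt{2\phi}$.
4. Put $c=\alpha-A^\top u$, and $x_j=k|c_j|/N_k(c)$ whenever $c_j\ne0$.

**output:** $T=u^\top z+\sqrt{2\phi}\sum_{j:\,c_j\ne0}c_jf_{x_j}(V_j)$.

---

### 3.1 Lower Bounds

The next lemma says that a small shift in a direction $h\in K$, which may be dense, can be imitated by sparse vectors.

**Lemma 3.5.** *Suppose (C1) holds and $\phi_k(B)\le\phi'$, where $\phi'\ge1$. Let $h\in K$ and $0<t\le1/(328\phi')$. There are random vectors $\theta^0,\theta^1\in\Theta_k$ such that, for an independent standard normal vector $\xi$,*
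$$\mathrm{TV}(B\theta^1+\xi,\ B\theta^0+tBh+\xi)\le4/k+t^4.$$

*Proof. Step 1: a scale for each coordinate.* The function $\Phi(x)/x$ increases from $0$ to $\infty$. Define $y_j\ge0$ by $\Phi(y_j)/y_j=k|h_j|$, with $y_j=0$ if $h_j=0$.

We claim that $\sum_j\Phi(y_j)\le k^2$. Otherwise the sum equals $\lambda^4k^2$ with $\lambda>1$. By (2.2), the vector $c_j=\mathrm{sign}(h_j)y_j/(\lambda k)$ then has $N_k(c)\le1$. But $h^\top c=\lambda^3>1$, contrary to $h\in K$.

Put $x_j=\max\{y_j,\Phi^{-1}(1/l)\}$. Then
$$|h_j|x_j\le\Phi(x_j)/k,\qquad\sum_j\Phi(x_j)\le2k^2,\qquad x_j^2+x_j^{-2}\le2+3\log l\le5k^{1/4}. \tag{3.2}$$

*Step 2: jump measures.* Let $D_j=\lceil x_j^2\rceil+8$ and $R_j=2tD_j/x_j$. Since $(x+9/x)^2\le82(x^2+x^{-2})$, we have
$$\phi'R_j^2\le t(x_j^2+x_j^{-2}). \tag{3.3}$$
Bernstein's inequality states that $|P'(0)|\le(D/R)\max_{[-R,R]}|P|$ for polynomials of degree at most $D$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu_j$ on $[-R_j,R_j]$ with
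$$\int P\,d\nu_j=th_jP'(0)\qquad(\deg P\le D_j),$$
whose total variation $\tau_j$ is at most $t|h_j|D_j/R_j\le\Phi(x_j)/(2k)$. Thus $\sum_j\tau_j\le k$. The measure $\nu_j$ has mass zero and first moment $th_j$, and its moments of orders $2,\dots,D_j$ vanish.

For $\lambda\in[0,1]$, let $\theta^\lambda_j$ be the sum of the points of a Poisson process with intensity $(1-\lambda)\nu_j^-+\lambda\nu_j^+$, independently over $j$. The total number of points is Poisson with mean $m=\sum_j\tau_j/2\le k/2$. Chebyshev's inequality gives $\mathbb P(\theta^\lambda\notin\Theta_k)\le2/k$.

*Step 3: interpolation.* Let $b_j$ be the columns of $B$. Let $\mu$ and $\mu_0$ be the sums over $j$ of the images of $\nu_j$ and $\nu_j^-$ under $a\mapsto ab_j$. Then $\mu$ has mass zero and $\int w\,d\mu(w)=tBh$. The law of $B\theta^\lambda$ is
$$\Pi_\lambda=e^{-m}\sum_{r\ge0}(\mu_0+\lambda\mu)^{*r}/r!,$$
so $d\Pi_\lambda/d\lambda=\mu*\Pi_\lambda$ in total variation norm.

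Let $\varphi$ be the density of $\xi$. The density of $B\theta^\lambda-\lambda tBh+\xi$ is $\Pi_\lambda*\varphi(\cdot+\lambda tBh)$. Its $L^1$ derivative in $\lambda$ is $\Pi_\lambda*(S\varphi)(\cdot+\lambda tBh)$, where
$$S(\xi)=\int e^{w^\top\xi-\|w\|^2/2}\,d\mu(w)-t(Bh)^\top\xi.$$
Convolution with a probability measure does not increase the $L^1$ norm. Integrating in $\lambda$ therefore gives
$$\mathrm{TV}(B\theta^1+\xi,\ B\theta^0+tBh+\xi)\le\tfrac12(\mathbb ES^2)^{1/2}. \tag{3.4}$$
Write $G=B^\top B$. Gaussian integration and the moment conditions give
$$\mathbb ES^2=\iint\big(e^{w^\top w'}-1-w^\top w'\big)\,d\mu(w)\,d\mu(w')\le\sum_{i,j}Q_{ij},$$
where
$$Q_{ij}=\tau_i\tau_j\sum_{r>\max(D_i,D_j)}\frac{(R_iR_j|G_{ij}|)^r}{r!}.$$

*Step 4: the two kinds of pairs.* Put $q_j^2=\tau_j^2\sum_{r>D_j}(\phi'R_j^2)^r/r!$. By (3.3) and $t\le e^{-2}$,
$$q_j^2\le\tau_j^2\,t^{D_j}e^{\phi'R_j^2/t}\le\tau_j^2\,t^8e^{-x_j^2+x_j^{-2}}=\frac{t^8\tau_j^2}{\Phi(x_j)}\le\frac{t^8\Phi(x_j)}{4k^2}.$$
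Since $|G_{ij}|\le\phi'$, the Cauchy–Schwarz inequality gives $Q_{ij}\le(G_{ij}/\phi')^2q_iq_j$. By (2.6) and (3.2), the strong pairs contribute at most $t^8/2$.

For a weak pair, (3.2) and (3.3) give $R_iR_j|G_{ij}|\le5tk^{-1/4}$. Only powers $r\ge10$ occur, so the weak pairs contribute at most $k^2e^5(tk^{-1/4})^{10}\le t^8/2$.

Hence $\mathbb ES^2\le t^8$. Replacing $\theta^0$ and $\theta^1$ by zero when they lie outside $\Theta_k$ adds at most $4/k$ to (3.4). ∎

The target $\alpha^\top\theta$ is itself random under these priors. We handle this by making it a row of the design. For $\omega>0$, let $B_\omega$ be $A$ with the extra row $\alpha^\top/\omega$. For an estimator $T$ and a random $\theta\in\Theta_k$, put
$$U(\theta)=T(A\theta+\epsilon)-\alpha^\top\theta-\omega Z,$$
with $Z$ independent of everything else. This is the image of $B_\omega\theta+\xi$, where $\xi=(\epsilon,Z)$, under the map $(z,z_0)\mapsto T(z)-\omega z_0$. Shifting $\epsilon$ by $Ah$ changes its law by at most $\|Ah\|/\sqrt{2\pi}$ in total variation. Consequently, for any $h,\theta^0,\theta^1$,
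$$\mathrm{TV}\big(U(\theta^1),\,U(\theta^0)-\alpha^\top h\big)\le\mathrm{TV}\big(B_\omega\theta^1+\xi,\,B_\omega\theta^0+B_\omega h+\xi\big)+\frac{\|Ah\|}{\sqrt{2\pi}}. \tag{3.5}$$

*Proof of the lower bound in Theorem 3.3.* Let $T$ satisfy (2.1), and take $\omega=r$. Then $\mathbb P(|U(\theta)|\le3r)\ge0.85$ for every random $\theta\in\Theta_k$. So the left side of (3.5) is at least $0.7$ whenever $|\alpha^\top h|>6r$.

First let $h\in\Theta_k$ with $\|Ah\|\le1$, and take $\theta^0=0$, $\theta^1=h$. The right side of (3.5) is at most $0.4$. By scaling, $|\alpha^\top h|\le6r\|Ah\|$ on $\Theta_k$. Hence, for every $\omega>0$,
$$\phi_k(B_\omega)\le\phi\,(1+36r^2/\omega^2). \tag{3.6}$$

Now let $h$ attain the maximum in (2.4). Apply Lemma 3.5 to $B_r$ with $\phi'=37\phi$ and $t=1/(328\phi')$. For $k\ge20$, the right side of (3.5) for the shift $th$ is at most $0.2+t^4+0.4t<0.7$. Therefore $tM_k(A,\alpha)\le6r$. ∎

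*Proof of necessity in Theorem 3.4(i), and of (ii).* Rescale $\alpha$ so that $s_n=1$, and let $T_n$ have uniform limit law $F$. Then (2.1) holds for some fixed $r$ and all large $n$, and so does (3.6). Let $p_\omega$ be the continuous density of $F*\mathcal N(0,\omega^2)$. By uniformity, $U(\theta_n)$ converges to this law for every sequence of random $\theta_n\in\Theta_k$.

We claim that if $p_\omega(x_0)>1/(v\sqrt{2\pi})$ for some $\omega$ and $x_0$, then
$$\min_{\|u\|\le v}N_k(\alpha-A^\top u)\to0. \tag{3.7}$$
Otherwise, (2.5) gives $\Delta>0$ and, along a subsequence, vectors $h\in K$ with $\alpha^\top h\ge v\|Ah\|+\Delta$. After shrinking $h$, we have $\alpha^\top h=\Delta$ and $\|Ah\|\le\Delta/v$.

By (3.6), Lemma 3.5 applies to $B_\omega$ for every sufficiently small fixed $t$. Evaluate the two laws in (3.5), for the shift $th$, on $(-\infty,x_0]$. Letting $n\to\infty$ gives
$$\int_{x_0}^{x_0+t\Delta}p_\omega(x)\,dx\le t^4+\frac{t\Delta}{v\sqrt{2\pi}}.$$
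Dividing by $t\Delta$ and letting $t\to0$ gives a contradiction. This proves (3.7).

For any $F$, the hypothesis of the claim holds when $v$ is large, which proves (ii). For $F=\mathcal N(0,1)$, it holds for every $v>1$, with $x_0=0$ and $\omega$ small. A diagonal argument then gives (3.1). ∎

### 3.2 Upper Bounds

Fix an integer $L\ge\max\{3,1/\eta\}$, and put $\Psi=\min\{\Phi,\Phi^{1/2}\}$. Let $\mathrm{He}_r$ be the Hermite polynomials. If $g(t)=\mathbb Ef(t+Z)$, then $g^{(r)}(t)=\mathbb E[f(t+Z)\mathrm{He}_r(Z)]$.

**Lemma 3.6.** *For every $x>0$ there is a function $f_x$ such that, with $g_x(t)=\mathbb Ef_x(t+Z)$:*

*(a) $x|g_x(t)-t|\le C$ and $x|f_x(t)-t|\le C(1+\Psi(x))$ for all $t$;*

*(b) $x\|f_x(t+Z)\|_{L^2}\le C\Psi(x)$ for $|t|\le1$;*

*(c) $x|g_x^{(r)}(t)|\le C\Psi(x)|t|^L$ for $|t|\le1$ and $0\le r\le L$.*

*Proof.* It suffices to obtain (a), (b) and $g_x^{(r)}(0)=0$ for $0\le r\le2L$. Indeed, (b) gives $x|g_x^{(2L+1)}|\le C\Psi(x)$ on $[-1,1]$, and (c) follows from Taylor's theorem.

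Suppose $x\ge1$. Divide $\sin^{2L}(t/2)$ by its mean over a period, and write the result as $1-\sum_{i=1}^L\gamma_i\cos(it)$. With $\Omega=x/L$, put
$$f_x(t)=t-\sum_{i=1}^L\gamma_i\,e^{i^2\Omega^2/2}\,\frac{\sin(i\Omega t)}{i\Omega}.$$
Then $g_x$ is the same expression without the exponential factors. Thus $g_x(0)=0$ and $g_x'$ is a multiple of $\sin^{2L}(\Omega t/2)$, so the required derivatives vanish. Properties (a) and (b) follow from $x\le e^{x^2/2}\le C\Psi(x)$.

Suppose $x<1$, and let $f^0(t)=t\,\mathbf 1\{|t|>1+3/x\}$. For $|t|\le1$, the Cauchy–Schwarz inequality gives
$$\|f^0(t+Z)\|_{L^2}\le C\,\mathbb P(|Z|>3/x)^{1/4}\le Ce^{-9/(8x^2)}\le C\Phi(x).$$
Let $P_x$ be the polynomial of degree at most $2L$ such that
$$\mathbb E[P_x(Z)\mathbf 1\{|Z|\le1\}Z^r]=\mathbb E[f^0(Z)Z^r],\qquad 0\le r\le2L.$$
This linear system has a fixed positive definite matrix, so $\max_{[-1,1]}|P_x|\le C\Phi(x)$. The function $f_x=f^0-P_x\mathbf 1_{[-1,1]}$ satisfies (a) and (b), and it is orthogonal to $\mathrm{He}_0,\dots,\mathrm{He}_{2L}$. ∎

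**Proposition 3.7.** *Suppose (C1) and (C3) hold and $k\ge k_0$. For every $\theta\in\Theta_k$, the output of Algorithm 1 satisfies*
$$T-\alpha^\top\theta=u^\top\epsilon+\mathcal R,$$
*where $\mathbb E(\mathcal R^2\mid z')\le C\,N_k(\alpha-A^\top u)^2$ on an event of probability at least $1-2/l$.*

*Proof. The initial estimator.* The noises $\epsilon'=\epsilon+\zeta$ and $\epsilon''=\epsilon-\zeta$ are independent, each with law $\mathcal N(0,2I)$. With probability at least $1-2/l$,
$$\Lambda:=\|W^\top\epsilon'\|_\infty\le\sqrt{8\phi\log l}.$$
We condition on $z'$ and work on this event.

For any vector $v$, let $J$ be the union of the supports of $\theta$ and $H_k(v)$. The best approximation property of $H_k$ gives $\|H_k(v)-\theta\|\le2\|(v-\theta)_J\|$. For large $k$ we have $\delta\le1/4$. So one iteration turns an error $e$ into an error of at most $e/2+2\sqrt{2k}\Lambda$. The starting error $\|\theta\|$ is controlled by
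$$\tfrac34\|\theta\|^2\le\theta^\top W^\top A\theta\le\|\theta\|\big(\sqrt\phi\,\|z'\|+\sqrt k\Lambda\big).$$
After the prescribed number of iterations, therefore,
$$\|\tilde\theta-\theta\|\le C\sqrt{k\log l}. \tag{3.8}$$

*The pseudo-observations.* We have $V=\vartheta+d+\xi$, where
$$\vartheta=\frac{\theta}{\sqrt{2\phi}},\qquad d=\frac{(W^\top A-I)(\theta-\tilde\theta)}{\sqrt{2\phi}},$$
and $\xi\sim\mathcal N(0,\rho)$ is independent of $z'$. The matrix $\rho$ has unit diagonal, and its $k\times k$ principal submatrices have norm at most $2$.

By (C3) and (3.8), any $2k$ entries of $d$ have norm at most $Ck^{1/2-\eta}$. Let $E$ consist of the support of $\theta$ and the positions of the $k$ largest $|d_j|$. Then
$$|E|\le2k,\qquad\sum_{j\in E}|d_j|\le Ck^{1-\eta},\qquad\max_{j\notin E}|d_j|\le Ck^{-\eta}\le1.$$

If $c=0$, there is nothing to prove. Otherwise discard the indices with $c_j=0$ and put $b=N_k(c)/k$, so that $|c_j|=bx_j$ and $\sum_j\Phi(x_j)=k^2$. Write $\Psi_j=\Psi(x_j)$. Then
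$$x_j\le C\sqrt{\log k},\qquad\sum_j\Psi_j\le k^2,\qquad\sum_j\Psi_j^2\le k^2.$$
We have $\mathcal R=\sqrt{2\phi}\sum_jY_j$ with $Y_j=c_j(f_{x_j}(V_j)-\vartheta_j)$. It remains to bound the $L^2$ norm of this sum by $Ckb$.

*Indices in $E$.* By Lemma 3.6(a),
$$\sum_{j\in E}|\mathbb EY_j|\le Ckb+Cb\sqrt{\log k}\;k^{1-\eta}\le Ckb,\qquad \operatorname{Var}Y_j\le Cb^2(1+\Phi(x_j)).$$
Recall that $\mathbb E[\mathrm{He}_r(\xi_i)\mathrm{He}_{r'}(\xi_j)]=r!\,\rho_{ij}^r\mathbf 1\{r=r'\}$. By Schur's product theorem, each entrywise power of $\rho_{EE}$ of order $r\ge1$ has norm at most $\|\rho_{EE}\|\le4$. Expanding in Hermite polynomials gives
$$\operatorname{Var}\sum_{j\in E}Y_j\le4\sum_{j\in E}\operatorname{Var}Y_j\le Cb^2k^2.$$

*Indices outside $E$.* Here $\vartheta_j=0$, so
$$Y_j=c_j\sum_{r\ge0}g_{x_j}^{(r)}(d_j)\,\mathrm{He}_r(\xi_j)/r!.$$
By Lemma 3.6(c), the terms with $r\le L$ have $L^2$ norm at most $Cb\Psi_jk^{-\eta L}$. Since $\eta L\ge1$, their sum over $j$ has norm at most $Cbk$.

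Let $Y_j'$ be the sum of the terms with $r>L$. Since $L\ge3$, Lemma 3.6(b) gives $|\mathbb EY_i'Y_j'|\le Cb^2\rho_{ij}^4\Psi_i\Psi_j$. By (2.6), the strong pairs of $\rho$ contribute at most $Cb^2\sum_j\Psi_j^2$. The weak pairs contribute at most $Cb^2k^{-2}(\sum_j\Psi_j)^2$. Both are at most $Cb^2k^2$. ∎

*Completion of the proofs of Theorems 3.3 and 3.4.* With $u$ minimizing (2.4), Proposition 3.7 and Chebyshev's inequality give $r_k\le CM_k$. With $u_n$ satisfying (3.1), we have $\mathcal R=o_p(s_n)$ uniformly over $\Theta_k$. Adding to $T$ an independent centered normal variable of variance $(s_n^2-\|u_n\|^2)_+$ gives the limit $\mathcal N(0,1)$ at scale $s_n$. ∎

## 4 Results

We give three applications. Each depends on having the logarithmic factors exactly.

### 4.1 Correlated Gaussian Designs

Let $X$ have independent $\mathcal N(0,\Sigma)$ rows, where the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$. This includes the correlations $2^{-|i-j|}$ simulated in [5]. For a fixed $\gamma>0$, assume
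$$n^\gamma\le k\le n^{1-\gamma},\qquad l\ge n^{1+\gamma},\qquad\log l=n^{o(1)}, \tag{4.1}$$
and put
$$\psi=\frac{k}{\sqrt n}\log\Big(e+\frac l{k^2}\Big).$$
The design is drawn once and then held fixed. We call a scale $s_n$ *attainable* if, for some estimators, the conditional Kolmogorov distance from $(T_n-\alpha^\top\theta)/s_n$ to $\mathcal N(0,1)$, maximized over $\Theta_k$, is $o_p(1)$. We write $\asymp_p$ when a ratio and its inverse are both $O_p(1)$. Constants $c,C$ now depend on $\kappa$ and $\gamma$.

**Theorem 4.1.** *Assume (4.1).*

*(i) For every deterministic sequence of nonzero vectors $\alpha$,*
$$r_k(A,\alpha)\asymp_p\min_{g\in\mathbb R^l}\{(1+\psi)\|g\|+N_k(\alpha-g)\}.$$
*In particular, the minimax error for $\beta_1$ has order $\sigma\{n^{-1/2}+(k/n)\log(e+l/k^2)\}$.*

*(ii) Let $\alpha=e_1$, and let $s_n$ be bounded away from $0$ and $\infty$. Then $s_n$ is attainable if and only if $k\log l=o(\sqrt n)$ and there are $g_n\in\mathbb R^l$ with*
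$$g_n^\top\Sigma g_n\le(1+o(1))s_n^2,\qquad N_k(e_1-\Sigma g_n)\to0. \tag{4.2}$$

Condition (4.2) always holds for $s_n^2=(\Sigma^{-1})_{11}$. Thus the sparsity condition of [7–9] is exactly the right one for a realized design. Van de Geer [22] showed that variances below $(\Sigma^{-1})_{11}$ can occur, and (4.2) identifies all the attainable ones in the present setting. When $l\le k^2$, the rate for $\beta_1$ is smaller than the debiasing bound $\sigma k\log l/n$ by a factor of order $\log l$.

*Proof. The conditions.* Write $A=\Gamma\Sigma^{1/2}/\sqrt n$ with $\Gamma$ standard Gaussian, and take $W=\Gamma\Sigma^{-1/2}/\sqrt n$. On a fixed subspace of dimension $m\le n$, the singular values of $\Gamma/\sqrt n$ lie within $(\sqrt m+t)/\sqrt n$ of $1$, except with probability $2e^{-t^2/2}$ [23].

Take a union bound over the subspaces spanned by $2k$ columns of $\Sigma^{1/2}$ and $2k$ columns of $\Sigma^{-1/2}$. With probability tending to one, (C1)–(C3) then hold with $\phi=2\kappa$, $\delta=C\sqrt{k\log l/n}$ and $\eta=\gamma/4$.

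*An upper estimate.* We show that for deterministic $g\ne0$,
$$N_k\big((A^\top A-\Sigma)g\big)=O_p(\psi\|g\|). \tag{4.3}$$
Put $\chi_j=\sqrt n\,((A^\top A-\Sigma)g)_j/\|g\|$. Bernstein's inequality for subexponential sums gives $\mathbb P(|\chi_j|>t)\le2e^{-ct^2}$ for $t\le\sqrt n$. Truncating at $\sqrt n$ and using Markov's inequality, we get $\sum_j\exp(2c_1^2\chi_j^2)=O_p(l)$ for some $c_1>0$. For $b\ge1/c_1$,
$$\log\Phi(|\chi_j|/b)\le c_1^2\chi_j^2-b^2/\chi_j^2\le2c_1^2\chi_j^2-2c_1b.$$
So $\sum_j\Phi(|\chi_j|/b)\le k^2$ for some $b=O_p(\log(e+l/k^2))$. This proves (4.3).

*A lower estimate.* We show that with probability tending to one,
$$N_k(\alpha-A^\top u)\ge c\,\psi\|u\|\quad\text{for all }u\in\mathbb R^n. \tag{4.4}$$
Normalize $\|\alpha\|_\infty=1$. It suffices to prove $N_k(A^\top u-t\alpha)\ge c\psi$ for all unit $u$ and real $t$. The columns of $A$ have norm at most $\sqrt\phi$. If $|t|>\sqrt\phi+1$, then (2.3) gives the lower bound $k/\Phi^{-1}(k^2)\ge\psi$. So we may assume that $t$ is bounded.

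Put $\gamma'=\gamma/(2+2\gamma)$. Let $\lambda^2=\gamma'\log l$ if $l<k^2$, and $\lambda^2=\gamma'\log(el/k^2)$ otherwise. Then $q=\mathbb P(|Z|\ge\lambda)\ge ce^{-\lambda^2}$ satisfies $lq\ge cn^{1+\gamma/2}$.

For fixed $(u,t)$, the vector $\sqrt nA^\top u$ is distributed as $\kappa^{-1/2}$ times a standard normal vector, plus an independent vector. Given the latter, the entries of $A^\top u-t\alpha$ are independent. Each has modulus at least $\lambda/\sqrt{\kappa n}$ with probability at least $q$. By the Chernoff bound, at least $lq/2$ entries do so, except with probability $e^{-lq/8}$.

A net of mesh $1/n$ for $(u,t)$ has $e^{O(n\log n)}$ points, and moving to the net changes each entry by $O(1/n)$. A union bound and (2.3) give, simultaneously for all $(u,t)$,
$$N_k(A^\top u-t\alpha)\ge c\,\frac{k\lambda}{\sqrt n}\,\Phi^{-1}\Big(\frac{lq}{2k^2}\Big).$$
If $l<k^2$, the last factor is at least $c/\sqrt{\log k}$. If $l\ge k^2$, then $lq/k^2\ge c(l/k^2)^{1/2}$, and the last factor is at least $c\sqrt{\log(el/k^2)}$. Both cases give (4.4).

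*Part (i).* By Theorem 3.3, it suffices to estimate $M_k(A,\alpha)$. For the upper bound, take a minimizing $g$, put $u=A\Sigma^{-1}g$ and use (4.3).

For the lower bound, apply (2.4) to the matrix $I/(1+\psi)$. The minimum in (i) equals $\alpha^\top h$ for a deterministic $h\in K$ with $\|h\|\le1+\psi$. With probability tending to one, $\|Ah\|\le C(1+\psi)$. Then (4.4) gives, for every $u$,
$$\alpha^\top h\le C(1+\psi)\|u\|+N_k(\alpha-A^\top u)\le C'\{\|u\|+N_k(\alpha-A^\top u)\}.$$

For $\alpha=e_1$, the minimum is at most $1+\psi$. It is at least $(1+\psi)/2$ for large $n$, because either $|g_1|\ge1/2$ or $N_k(e_1-g)\ge k/(2\Phi^{-1}(k^2))$.

*Part (ii).* If $\psi\to0$, then eventually $k^2\le n$, so $l/k^2\ge l^{\gamma/(1+\gamma)}$. Hence $\psi\to0$ is equivalent to $k\log l=o(\sqrt n)$. Sufficiency follows as in Theorem 3.4, from Proposition 3.7 with $u=Ag_n$ and from (4.3).

Conversely, suppose $s_n$ is attainable. Theorem 3.4 then gives (3.1) along any sequence of designs chosen from suitable events of probability tending to one. By (2.3), we have $a_1^\top u_n\to1$, so $\|u_n\|\ge c$. Now (4.4) forces $\psi\to0$.

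If (4.2) fails, apply (2.5) to $\Sigma^{1/2}$. There are $v>1$, $\Delta>0$ and, along a subsequence, deterministic $h\in K$ with $h_1\ge v^2s_n\|\Sigma^{1/2}h\|+\Delta$. With probability tending to one, $\|Ah\|\le v\|\Sigma^{1/2}h\|$. Then $N_k(e_1-A^\top u)\ge\Delta$ whenever $\|u\|\le vs_n$, contrary to (3.1). ∎

### 4.2 Initial Estimators

The weights in [4,5] are built from an initial estimator that is accurate in every coordinate. For an orthogonal design, the benchmark accuracy is $\sigma\sqrt{\log l/n}$.

**Corollary 4.2.** *For the designs of Sect. 4.1, under (4.1), the following are equivalent.*

*(a) $k^2\log l=O(n)$.*

*(b) There are a constant $C$ and estimators $\hat\beta$ such that, with probability tending to one over $X$,*
$$\inf_{\|\beta\|_0\le k}\mathbb P_\beta\big(\|\hat\beta-\beta\|_\infty\le C\sigma\sqrt{\log l/n}\ \big|\ X\big)\ge0.9.$$

*Proof.* Assume (a), and use the debiased estimator $\tilde\theta+W^\top(z''-A\tilde\theta)$. By Bernstein's inequality, all entries of $W^\top A-I$ have modulus at most $C\sqrt{\log l/n}$ with probability tending to one. By (3.8), the largest coordinate error is at most $C(\sqrt{\log l}+k\log l/\sqrt n)$ with conditional probability tending to one. This gives (b).

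Assume (b). Theorem 4.1(i) gives $\psi=O(\sqrt{\log l})$. Then $k^2\le n^{1+o(1)}$, so $\log(e+l/k^2)\ge c\log l$, and (a) follows. ∎

Chen et al. [17] study this accuracy when both the signal and the noise may depend on the design. They show that order $k^2$ samples are necessary, and conjecture that the true order is $k^2\log(l/k)$. In the range (4.1), Corollary 4.2 gives that order at confidence $0.9$, already for independent Gaussian noise.

### 4.3 Partially Orthogonal Designs

If the partial orthogonality condition of [5] is to hold whichever covariates are relevant, it becomes
$$\|a_j\|=1,\qquad |a_i^\top a_j|\le c_0/\sqrt n\quad(i\ne j). \tag{4.5}$$
Such matrices exist with $l$ as large as any fixed power of $n$ [24]. When $k=o(\sqrt n)$, least squares on the true support estimates each nonzero $\theta_j$ with variance $1+o(1)$. The oracle scale is therefore $s_n=1$.

**Corollary 4.3.** *Assume (4.5), $l\ge n^{1+\gamma}$ and $\log l=n^{o(1)}$. The uniform limit law $\mathcal N(0,1)$ at scale $1$ can be achieved for every sequence of coordinates if and only if $k\sqrt{\log l}=o(\sqrt n)$.*

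*Proof.* Sufficiency is the debiasing argument of [7]. Run step 2 of Algorithm 1 on $z$ with $W=A$. The proof of (3.8) applies, since $\phi_k(A)\le2$ and we may take $\delta=2kc_0/\sqrt n\le1/4$. The estimator $\tilde\theta_j+a_j^\top(z-A\tilde\theta)$ has error $a_j^\top\epsilon+O_p(k\sqrt{\log l/n})$, uniformly over $\Theta_k$.

For necessity, suppose the condition fails. Passing to a subsequence and decreasing $k$, we may assume that $k$ has order $\sqrt{n/\log l}$. Then (C1) and (C2) hold. Let $P$ be the projection onto the row space of $A$. Since $\operatorname{tr}P\le n$, some $j$ has $P_{jj}\le n/l\le1/2$.

Take any $u$, and put $q=A^\top u$. If $q_j\le1/2$, then (2.3) gives $N_k(e_j-q)\ge k/(2\Phi^{-1}(k^2))$, which tends to infinity. Otherwise, $q_j^2\le P_{jj}\|q\|^2$ gives
$$\|e_j-q\|^2\ge\|q\|^2-q_j^2\ge l/(8n).$$
Jensen's inequality for $y\mapsto\Phi(\sqrt y)$ then yields
$$N_k(e_j-q)\ge\frac{k\|e_j-q\|}{\sqrt l}\,\Phi^{-1}(l/k^2)\ge\frac{k}{\sqrt{8n}}\,\Phi^{-1}(l/k^2).$$
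The right side is bounded away from zero. So (3.1) fails, and Theorem 3.4 excludes the limit law. ∎

## 5 Concluding Remarks

Under (C1)–(C3), with Gaussian noise of known variance, one convex program determines the minimax error of a linear combination up to a constant factor. The same norm decides exactly which uniform normal limits exist. The two halves of $\Phi$ correspond to the two parts of the estimator. The factor $\exp(-x^{-2})$ is the variance left after thresholding a coordinate with a small residual loading. The factor $\exp(x^2)$ is the variance paid to reduce the bias of a coordinate with a large one.

The lower bounds remain valid over any larger class of noise laws, but the estimator uses both normality and the value of $\sigma$. We have not shown that the same rate is attainable without them, or that (C3) can be replaced by a lower bound on sparse eigenvalues.
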